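# On Iteratively Reweighted Algorithms with a Bounded Number of Inner Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iteratively reweighted $\ell_1$ minimization (IRL1) converges on non-convex denoising energies when its convex subproblems are solved exactly. In practice, each subproblem receives a limited number of warm-started primal-dual iterations. We study this truncated algorithm, with constant step sizes, for isotropic total variation with a logarithmic or shifted $\ell_p$ penalty and a quadratic data term of normalized weight $\lambda$. For $\lambda\ge 8$, where the energy is convex, every fixed number of inner iterations suffices with suitable step sizes. This threshold is sharp. For every $0<\lambda<8$ there is one pixel grid on which every choice of admissible step sizes and of the number of inner iterations fails for some image: the energy has a single critical point, yet the algorithm is linearly unstable at every non-degenerate primal-dual solution. Above a lower bound on the number of inner iterations, which depends on $\lambda$ and the step sizes, the iterates oscillate forever from an open set of initial states. This holds even if that number is chosen adaptively below a prescribed cap.

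***Keywords*** — *Iteratively reweighted algorithm, IRL1, primal-dual algorithm, inexact majorization-minimization, non-convex total variation, divergence*

# 1 Introduction

Non-convex penalties preserve edges better than convex ones, and reweighting is a popular way to minimize them because it reuses convex solvers. Ochs, Dosovitskiy, Brox and Pock [13] proved that the iterates of such algorithms converge to a critical point. Their theorem assumes that every convex subproblem is solved exactly.

Their implementation stops the inner solver when the energy has decreased or a cap is reached. They also report that ten inner iterations, with no test at all, work well [13, Sec. 7.1]. Remark 4 of their paper leaves open how much error the theorem tolerates. One might hope that a large cap, a warm start and careful step sizes together recover the guarantee. We show that they do not.

We consider the denoising energy

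$$F(u)=\frac\lambda2\|u-f\|^2+\sum_a\phi(|Du|_a),\tag{1}$$

where $D$ is the discrete gradient and, for example, $\phi(t)=\log(1+t)$. It satisfies all assumptions of the convergence theorem in [13]. The inner solver is the primal-dual algorithm of [6] with constant step sizes.

Two positive statements are easy to obtain. If $\lambda\ge8$, each fixed number of inner iterations works with suitable step sizes. For any $\lambda$, all accumulation points are critical if the number of inner iterations tends to infinity, however slowly.

Our main result, Theorem 1, shows that both statements reach their limit. For each $0<\lambda<8$ we fix one grid. Given any admissible step sizes and any $m$, we construct an image for which $F$ has exactly one critical point. Exact IRL1 finds this point from every initialization. With $m$ inner iterations, the algorithm is linearly unstable there, for every non-degenerate choice of the dual variable.

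Moreover, there is a number $m_0$, independent of $m$, with the following property. If $m\ge m_0$, every rule that spends between $m_0$ and $m$ iterations per subproblem diverges from an open set of initial states. The size of the oscillation, relative to the contrast of the minimizer, does not decrease with $m$.

The construction uses the isotropy of the total variation to impose linear constraints on an edge profile. One constraint is almost redundant, and it alone suppresses a direction of negative curvature. An exact solver enforces it at once. A truncated solver adjusts its multiplier so slowly that the reweighting first drives the profile to one of two extreme shapes. The multiplier then overshoots, the profile flips, and the process repeats.

# 2 Related work

IRL1 was popularized by Candès, Wakin and Boyd [5] and extended to computer vision models in [13]. Inexact variants are usually analyzed under an accuracy condition on each subproblem. A recent example for non-convex total variation is [11], where dual certificates control the inner solver and limit points are shown to be stationary. Such conditions do not bound the number of inner iterations. Negative results such as the failure of sparse recovery in [1] or the complexity bound in [7] concern exact subproblem solutions.

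The closest work is by Möllenhoff, Strekalovskiy, Moeller and Cremers [12]. They apply a primal-dual iteration directly to a semiconvex regularizer and prove convergence when the data term makes the total energy convex. They also show that their step size restriction is necessary, and they observe convergence numerically beyond the convex case. Proposition 1 below adapts their idea to delayed weights. Convex denoising energies with non-convex penalties are studied in [9].

For the alternating direction method of multipliers, non-convex convergence theorems use surjectivity or range conditions on the linear operator, and counterexamples are known without them [10, 15]. Those examples are not denoising energies. Classical theory also shows that a multiplier method can be stabilized at a given regular minimizer by a sufficiently large penalty parameter [3]. In our result the operator, the penalty, the grid and $\lambda$ are fixed, and no parameter choice is stable for all images.

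We use the proximal point interpretation of the primal-dual algorithm due to He and Yuan [8]. The divergence mechanism is a relaxation oscillation in the sense of van der Pol [14].

# 3 The model

Let $X$ be the space of images on a rectangular grid. The operator $D$ takes forward differences in both directions and omits those that would leave the grid. We write $|Du|_a$ for the Euclidean length of the gradient at pixel $a$. On every grid, $\|D\|^2<8$. The projection onto a closed convex set $B$ is $\Pi_B$, and its normal cone is $N_B$.

The penalty in (1) is given by

$$\phi(0)=0,\qquad \phi'(t)=(1+t/\gamma)^{-\gamma},\qquad 0<\gamma\le1 .$$

Up to scaling, these are the prototypes (16), with $p<1$, and (17) of [13]. For the penalty $\frac1\mu\log(1+\mu t)$, our threshold $\lambda=8$ reads $\lambda=8\mu$. The function $\omega=1-\phi'$ satisfies

$$\omega(0)=0,\qquad \omega'(0)=1,\qquad 0\le\omega'\le1,\qquad \omega(t)\le t\phi'(t),\tag{2}$$

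where the last property is Bernoulli's inequality.

Let $B(u)=\{p:\ |p_a|\le\phi'(|Du|_a)\text{ for all }a\}$. An image $u$ is a critical point of $F$ if and only if there is $p\in B(u)$ with

$$\lambda(u-f)+D^\top p=0,\qquad Du\in N_{B(u)}(p).\tag{3}$$

We call $(u,p)$ a *critical pair*. It is *non-degenerate* if $|p_a|<1$ wherever $(Du)_a=0$.

Exact IRL1 iterates the continuous map

$$S(u)=\arg\min_v\ \frac\lambda2\|v-f\|^2+\sum_a\phi'(|Du|_a)|Dv|_a ,$$

whose fixed points are the critical points. By [13, Thm. 2 and Prop. 6], its iterates converge to a critical point from every initialization.

The following lemma confines all critical points when the data have low contrast.

**Lemma 1.** *Let $f=\lambda^{-1}D^\top\bar p+e$, where $|\bar p_a|\le1$ for all $a$, and let $\|f\|_\infty\le\frac14$. Then every critical point satisfies $\|u\|\le4\|e\|$.*

*Proof.* Put $t_a=|Du|_a$ and $w_a=\phi'(t_a)$. Pairing (3) with $u$ and using (2) gives

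$$\lambda\|u\|^2\le\sum_a(1-w_a)t_a+\lambda\|e\|\|u\|\le\sum_aw_at_a^2+\lambda\|e\|\|u\|.$$

Next pair (3) with the image $u|u|$. For real $r,s$ we have $(r-s)(r|r|-s|s|)\ge|r-s|^3/2$ and $|r|^3+|s|^3\ge(r^2+s^2)^{3/2}/\sqrt2$. Therefore

$$\frac1{2\sqrt2}\sum_aw_at_a^2\le\lambda\langle f-u,u|u|\rangle\le\frac\lambda4\|u\|^2 .$$

Together these give $(1-1/\sqrt2)\|u\|\le\|e\|$. □

# 4 The truncated iteratively reweighted algorithm

Step sizes $\sigma,\tau>0$ are *admissible* if $\sigma\tau\|D\|^2<1$. The primal-dual step with data $f$ and closed convex set $B$ is

$$u^+=\frac{u-\tau D^\top p+\tau\lambda f}{1+\tau\lambda},\qquad p^+=\Pi_B\big(p+\sigma D(2u^+-u)\big).\tag{4}$$

**Algorithm 1** (Truncated IRL1)**.**

- *Initialization: Choose admissible step sizes and a state $(u^0,p^0)$.*
- *Iterations $(k\ge0)$: Choose $m_k\ge1$. Starting at $(u^k,p^k)$, perform $m_k$ steps (4) with $B=B(u^k)$. Call the result $(u^{k+1},p^{k+1})$.*

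We denote one outer iteration with $m$ inner steps by $\Phi_m$. Critical pairs are fixed points of $\Phi_m$.

With $z=(u,p)$, step (4) can be written as

$$M(z-z^+)=\begin{pmatrix}\lambda(u^+-f)+D^\top p^+\\ \xi^+-Du^+\end{pmatrix},\qquad M=\begin{pmatrix}I/\tau&-D^\top\\-D&I/\sigma\end{pmatrix}\succ0 .\tag{5}$$

Here $\sigma\xi^+\in N_B(p^+)$ is the vector removed by the projection. The next estimates are standard [6, 8].

**Lemma 2.** *Let $z_0,z_1,\dots$ be generated by (4) with fixed $B$, and let $\hat z=(\hat u,\hat p)$ be a fixed point. Put $R=\|z_0-\hat z\|_M$ and $d_l=\|z_l-z_{l-1}\|_M$. Then*

$$\|z_m-\hat z\|_M\le R,\qquad d_m\le\frac R{\sqrt m},\qquad \lambda\|u_m-\hat u\|^2\le\frac{R^2}{\sqrt m},\qquad 2\lambda\sum_{l\ge1}\|u_l-\hat u\|^2\le R^2 .$$

*Proof.* By (5), the step is the resolvent of a monotone operator in the metric $M$. It is therefore firmly non-expansive, and $d_l$ is non-increasing. Also $\langle M(z_{l-1}-z_l),z_l-\hat z\rangle\ge\lambda\|u_l-\hat u\|^2$. Hence step $l$ decreases $\|z-\hat z\|_M^2$ by at least $d_l^2+2\lambda\|u_l-\hat u\|^2$, and $\lambda\|u_m-\hat u\|^2\le d_mR$. □

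## 4.1 Convergence analysis

**Proposition 1.** *Let $\lambda_0:=\lambda-\|D\|^2>0$, which holds whenever $\lambda\ge8$. Let $m_k=m$ and*

$$\sigma\ge\frac{4\|D\|^2}{\lambda_0},\qquad\tau\le\frac{\lambda_0}{32\lambda^2m^2},\qquad2\sigma\tau\|D\|^2\le1 .$$

*Then $(u^k)$ converges to the minimizer of $F$, for every image and every initial state.*

*Proof.* Let $z^*=(u^*,p^*)$ be a critical pair with $u^*$ a minimizer, and let $w^*$ be its weights. Consider one outer iteration $z_0,\dots,z_m$ with weights $w$. Put $e_l=\|u_l-u^*\|$, $E_l=\|z_l-z^*\|_M^2$ and $d^2=\sum_{l=1}^m d_l^2$. By (2),

$$\langle\xi_l-Du^*,p_l-p^*\rangle\ge\sum_a(w_a-w_a^*)(|\xi_l|_a-|Du^*|_a)\ge-\|D\|e_0\|\xi_l-Du^*\| .$$

The Cauchy–Schwarz inequality for $M$ gives $\|\xi_l-Du_l\|\le d_l/\sqrt\sigma$. Thus (5) yields

$$E_{l-1}-E_l\ge d_l^2+2\lambda e_l^2-2\|D\|^2e_0e_l-2\|D\|e_0d_l/\sqrt\sigma .$$

Since $\|u_l-u_{l-1}\|^2\le2\tau d_l^2$, we have $|e_l-e_0|\le\sqrt{2\tau m}\,d$. Summing over $l$,

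$$E_0-E_m\ge d^2+2m\lambda_0e_0^2-2\sqrt m\,e_0d\left(2\lambda m\sqrt{2\tau}+\|D\|/\sqrt\sigma\right).$$

The bracket is at most $\sqrt{\lambda_0}$, so $E_0-E_m\ge m\lambda_0e_0^2$. Hence $\sum_k\|u^k-u^*\|^2<\infty$. □

The second statement follows from a standard perturbation argument; compare [2].

**Proposition 2.** *Let $\lambda>0$ and $m_k\to\infty$. Then $(u^k)$ is bounded and all its accumulation points are critical.*

*Proof.* The dual iterates are bounded, and by (4) so are the primal ones. Lemma 2 gives $u^{k+1}-S(u^k)\to0$. Consequently,

$$F(u^{k+1})\le F(u^k)-\tfrac\lambda2\|u^k-S(u^k)\|^2+o(1).$$

By compactness, $F(u^k)$ crosses any given non-critical value upwards only finitely often. As $F$ is definable in the log–exp structure, it has finitely many critical values [4]. So $F(u^k)$ converges, and $u^k-S(u^k)\to0$. □

# 5 Construction of the images

From now on $0<\lambda<8$. The parameters $n,L,\beta$ below are chosen in this order and depend only on $\lambda$. Two further parameters, first $\theta$ and then $\delta$, will depend on the algorithm.

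## 5.1 Stripe images

Let $n\ge2$ be even, $h=n+2$, and $T=(h-1)(h^2+1)+1$. The grid has $T$ columns. We assign a *level* to the pixel $(i,i')$ and fix a vector $\nu$ as follows:

- If $\lambda<4$, the level is $j_0-i'$ and $\nu=(0,-1)$.
- If $4\le\lambda<8$, the level is $i+i'-j_0$ and $\nu=(1,1)$.

Choose $j_0$ and the height of the grid so that each column contains the levels $-L,\dots,h+1+L$. Write $[i,j]$ for the pixel of level $j$ in column $i$, and set

$$s^i_j=u[i,j]-u[i,j-1],\qquad d^i_j=u[i+1,j]-u[i,j].$$

Then

$$s^{i+1}_j=s^i_j+d^i_j-d^i_{j-1}.\tag{6}$$

For $-L<j\le h+1+L$, the *site* $(i,j)$ is the pixel $[i,j]$ in the first case and $[i,j-1]$ in the second. In both cases the gradient at this site is $s^i_j\nu+d^i_j(1,0)$ for $i<T$. For $i=T$ it has the single component $s^T_j\nu_2$.

Define two images that depend only on the level.

- The ramp $U$ equals $\min(\max(j,0),h)$, minus its mean.
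- The oscillation $\psi$ equals $(-1)^l\binom nl/\binom{n+1}{n/2}$ on level $l+1$, for $0\le l\le n$, and vanishes elsewhere.

Let $s(U),s(\psi)\in\mathbb R^h$ be their increments on the levels $1,\dots,h$. Then $s(U)=(1,\dots,1)$. The entries of $s(\psi)$ are $(-1)^l\binom{n+1}l/\binom{n+1}{n/2}$. Their maximum is $1$, their minimum is $-1$, and the last one has modulus at most $1/3$. So the images in $\operatorname{span}(\mathbf 1,U,\psi)$ with non-negative increments form the cone

$$K=\{c\mathbf 1+rU+x\psi:\ c\in\mathbb R,\ |x|\le r\}.$$

The profile of $\psi$ annihilates affine sequences, and its increments sum to zero. Hence $\mathbf 1,U,\psi$ are orthogonal for both $\langle\cdot,\cdot\rangle$ and $\langle D\cdot,D\cdot\rangle$. Vandermonde's identity gives

$$\rho:=\frac{\|D\psi\|^2}{\lambda\|\psi\|^2}=\frac{(T-1)|\nu|^2+1}{\lambda T}\left(4-\frac2{n+1}\right).$$

Since $4|\nu|^2>\lambda$, we can fix $n$ with $\rho>1$. Neither $\rho$ nor $\|\psi\|$ depends on $L$. On the other hand, $\|U\|\to\infty$ and $\rho_0:=\|DU\|^2/(\lambda\|U\|^2)\to0$ as $L\to\infty$.

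## 5.2 Linear constraints from gradient directions

We now prescribe a direction at each site. A *move* $(j,\alpha)$ in a column $i<T$, with $1\le j\le h$, gives the site $(i,j)$ the direction $\nu-(\alpha,0)$. All other sites have direction $\nu$, or $\nu_2$ in column $T$.

Suppose the gradients in column $i$ are parallel to these directions. By (6), passing to the next column transfers the amount $\alpha s_j$ from $s_j$ to $s_{j+1}$. The move $(j,-\alpha/(1-\alpha))$ undoes this.

Let $\beta>0$ be small. The functionals $\Lambda_j(s)=\sum_{l=j}^h\beta^{h-l}s_l$, $1\le j\le h$, form a basis of the dual of $\mathbb R^h$. A *probe* $(j,\alpha)$ consists of the following moves in successive columns:

1. the moves $(j,\beta),\dots,(h-1,\beta)$;
2. the move $(h,\alpha)$;
3. the inverses of the moves in 1, in reverse order.

A probe transfers $\alpha\Lambda_j(s)$ from $s_h$ to $t:=s_{h+1}$ and restores the other increments. In a sequence of probes that starts at $(s,t)=(s^\circ,0)$, it therefore acts by

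$$t\mapsto(1-\alpha)t+\alpha\Lambda_j(s^\circ).$$

Let $\ell=\sum_j\ell_j\Lambda_j$ be a functional independent of $\beta$, so that $\ell_j=O(\beta^{1-h})$. For $0\le\theta\le\beta^{h+1}$ put

$$c_0=\beta,\qquad c_j=\theta\ell_j\ \ (1\le j<h),\qquad c_h=\theta\ell_h-\beta,\qquad \alpha_j=\frac{c_j}{1-\sum_{l>j}c_l}.$$

The *test* $(\ell,\theta)$ consists of the probes $(h,\alpha_0),(1,\alpha_1),\dots,(h,\alpha_h)$. It has $h^2+1$ moves, each with parameter $O(\beta)$. Since $\prod_{l>j}(1-\alpha_l)=1-\sum_{l>j}c_l$, we obtain

$$t=\theta\,\ell(s^\circ)\ \text{ at the end},\qquad t=\beta\big(s^\circ_h+O(\beta)\|s^\circ\|\big)\ \text{ in all intermediate columns}.\tag{7}$$

We fill the grid with $h-1$ consecutive tests.

- The first $h-2$ tests have parameter $\beta^{h+1}$. Their functionals have common kernel $\operatorname{span}(s(U),s(\psi))$.
- The last test is $(\ell,\theta)$, where $\ell(s(U))=0$ and $\ell(s(\psi))=\lambda\|\psi\|^2$.

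Let the last test begin in column $i_0$. Define $b\in X$ and a linear functional $x$ by

$$\langle b,v\rangle=\ell\big(s^{i_0}_1(v),\dots,s^{i_0}_h(v)\big),\qquad x(v)=\frac{\langle b,v\rangle}{\lambda\|\psi\|^2}.$$

On $\operatorname{span}(\mathbf 1,U,\psi)$, the value $x(v)$ is the coefficient of $\psi$.

The $h$ sites of level $h+1$ at which a test begins or ends are called *gates*. The remaining sites of levels $1,\dots,h+1$ are *active* and form the set $\mathcal A$. All pixels outside $\mathcal A$ are *flat*.

Define a field $\bar p_\theta$ as follows. At a site, it is the normalized direction multiplied by

- $1$ on $\mathcal A$,
- $1-1/L$ at the gates,
- $1-\operatorname{dist}(j,[1,h+1])/L$ at the other sites of level $j$.

At all remaining pixels it is zero. Finally, set

$$\mathcal T_\theta=\{y:\ \langle\bar p_\theta,y\rangle_a=0\text{ for }a\in\mathcal A\},\qquad V_\theta=\{v:\ Dv\perp\mathcal T_\theta\},$$

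$$C=\{v\in V_0:\ \langle\bar p_0,Dv\rangle_a\ge0\text{ for }a\in\mathcal A\}.$$

Thus $v\in V_\theta$ means that $Dv$ vanishes at flat pixels and is parallel to $\bar p_\theta$ on $\mathcal A$.

**Lemma 3.** *For large $L$, sufficiently small $\beta$ and $0\le\theta\le\beta^{h+1}$, the following hold.*

1. *$\|D^\top\bar p_\theta\|_\infty\le\lambda/5$.*
2. *There is $\bar u_\theta\in V_\theta$, continuous in $\theta$, with mean zero and $x(\bar u_\theta)=0$, whose gradient is a positive multiple of $\bar p_\theta$ at each active site. We have $\dim V_0=3$, and $V_\theta=\operatorname{span}(\mathbf 1,\bar u_\theta)$ for $\theta>0$.*
3. *As $\beta\to0$, we have $\bar u_\theta\to U$ uniformly in $\theta$, $V_0\to\operatorname{span}(\mathbf 1,U,\psi)$, and $\Pi_C\to\Pi_K$ locally uniformly.*
4. *There are a subspace $\mathcal N\subset\mathcal T_\theta\cap\ker D^\top$, independent of $\theta$, and non-zero fields $\zeta_\theta\in\mathcal T_\theta\cap\mathcal N^\perp$, continuous in $\theta$, such that*
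$$D^\top\zeta_\theta=\theta b,\qquad \mathcal N_0:=\mathcal T_0\cap\ker D^\top=\mathcal N\oplus\mathbb R\zeta_0 .$$
*The fields in $\mathcal N$ vanish at the sites of levels $1,\dots,h$.*
5. *There is $C_1$ such that $\|y\|\le C_1\|D^\top y\|$ whenever $y\perp\mathcal N_0$ and $\langle\bar p_0,y\rangle_a\le0$ for all $a\in\mathcal A$.*

*Proof.*

1. For $\nu=(0,-1)$, every entry of $D^\top\bar p_\theta$ is $O(1/L+\beta)$. For $\nu=(1,1)$, the first and last columns have an additional term of modulus at most $1/\sqrt2$. In that case $1/\sqrt2<4/5\le\lambda/5$.

2. An element of $V_\theta$ is constant on the levels $\le0$ and on the levels $\ge h+1$. By (6), it is determined by an additive constant and its increments $s^\circ\in\mathbb R^h$ in the first column. By (7), these data extend to an element of $V_\theta$ exactly when every test ends with $t=0$. In that case every test restores $s^\circ$. The condition is $s^\circ\in\operatorname{span}(s(U),s(\psi))$ for $\theta=0$, and $s^\circ\in\mathbb Rs(U)$ for $\theta>0$. Take $s^\circ=s(U)$ to define $\bar u_\theta$. Its active increments are $1+O(\beta)$ or $\beta+O(\beta^2)$, hence positive.

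3. All moves tend to the identity, which gives the first two limits. The cone $C$ is defined by the non-negativity of the active increments. Divide those of level $h+1$ by $\beta$. Then every defining inequality tends to one of the inequalities $s^\circ_j\ge0$, and each of these occurs. The limiting system defines $K$ and is strictly satisfied by $U$. Hence the cones, and their projections, converge.

4. Let $\mathcal T^*$ consist of the fields that vanish at the sites of levels $1,\dots,h$ and are orthogonal to the prescribed direction at all sites of level $h+1$. This subspace of $\mathcal T_\theta$ does not depend on $\theta$. Put $\mathcal N=\mathcal T^*\cap\ker D^\top$.

   Apply (6) along the last test to an arbitrary image $v$. The first identity in (7) then holds up to a linear combination of the initial value of $t$ and of the violations of the direction constraints. These quantities, and the final value of $t$, have the form $\langle y,Dv\rangle$ with $y\in\mathcal T_\theta$. So $\theta\langle b,v\rangle=\langle\zeta_\theta,Dv\rangle$ for a field $\zeta_\theta\in\mathcal T_\theta$ that is continuous in $\theta$. It is non-zero at the gate in column $T$, so $\zeta_\theta\notin\mathcal T^*$. Subtract its projection onto $\mathcal N$.

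   It remains to count dimensions. The codimension of $\mathcal T^*$ in $\mathcal T_0$ is $h(T-1)+h=hT$. The space $(D^\top\mathcal T^*)^\perp$ consists of the images that are constant on the levels $\le0$ and on the levels $\ge h+1$. It has dimension $hT+2$, whereas $(D^\top\mathcal T_0)^\perp=V_0$ has dimension $3$. By the rank theorem, $\dim\mathcal N_0=\dim\mathcal N+1$.

5. These fields $y$ form a closed cone. If one of them has $D^\top y=0$, then $0=\langle y,D\bar u_0\rangle=\sum_{a\in\mathcal A}|D\bar u_0|_a\langle\bar p_0,y\rangle_a$. This forces $y\in\mathcal T_0$, hence $y\in\mathcal N_0$ and $y=0$. Compactness of the unit sphere gives $C_1$. □

## 5.3 The reduced reweighting map

The following map will describe an outer iteration in which the multiplier of the last test is frozen at the value $q$:

$$A(v,q)=\Pi_C\Big(\bar u_0-\lambda^{-1}D^\top D\bar u_0-\lambda^{-1}qb+\lambda^{-1}D^\top\big(1_{\mathcal A}|Dv|\,\bar p_0\big)\Big).$$

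Put $\Delta=\min(\rho-1,1)$, $\kappa=\Delta/(64\rho)$ and $\bar q=2\rho+2$. Let $\operatorname{clip}$ denote the projection onto $[-1,1]$.

**Lemma 4.** *The parameters $L$ and $\beta$ can be fixed so that Lemma 3 and the following statements hold.*

1. *The form $Q(v)=\lambda\|v\|^2-\|Dv\|^2$ is positive definite on $V_\theta$ for $\theta>0$.*
2. *$\det(I-\lambda^{-1}\Pi_{V_0}D^\top D)<0$.*
3. *There is a compact set $\Sigma\subset X$, with $U+\psi$ in its interior and $|x|\le2$ on $\Sigma$, that has the following property. For $v\in\Sigma$ and $|q|\le\bar q$, the image $\hat v=A(v,q)$ lies in the interior of $\Sigma$, has non-zero gradient at all active sites of level $h+1$, and satisfies*
$$|x(\hat v)-\operatorname{clip}(\rho x(v)-q)|\le\kappa/2 .$$

*Proof.* Fix $L$ so large that $\rho_0\le1/4$ and $\chi:=\|\psi\|^2/\|U\|^2\le\kappa/(16(4\rho+2))$. The first two statements follow from Lemma 3(3) for small $\beta$, since $\rho_0<1$ and $(1-\rho_0)(1-\rho)<0$.

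As $\beta\to0$, the map $A$ converges locally uniformly to a continuous map $A^0$. Its values lie in $K$ and have mean zero. Let

$$\Sigma^0=\{rU+x\psi:\ |x|\le r,\ |r-1|\le\kappa/4\}.$$

For $v=rU+x\psi\in\Sigma^0$, the field $1_{\mathcal A}|Dv|\bar p_0$ tends to $Dv$. The orthogonality relations of Section 5.1 then give

$$A^0(v,q)=\Pi_K(\hat rU+\hat x\psi),\qquad\hat r=1+\rho_0(r-1),\qquad\hat x=\rho x-q .$$

If $|\hat x|\le\hat r$, the projection changes nothing. Otherwise it equals $r^+(U\pm\psi)$, with the sign of $\hat x$ and $r^+=(\hat r+\chi|\hat x|)/(1+\chi)$. In both cases the coefficients of $U$ and $\psi$ are within $\kappa/8$ of $1$ and $\operatorname{clip}(\hat x)$, respectively.

Let $\Sigma$ be a sufficiently small compact neighborhood of $\Sigma^0$ in $X$. By continuity, $A^0$ maps $\Sigma\times[-\bar q,\bar q]$ into $\Sigma^0$ and satisfies the required estimate with $\kappa/4$. For small $\beta$, the inclusion and the estimate for $A$ follow. The increments of $\hat v$ at the active sites of level $h+1$ are positive by (7), because $s_h\ge2r/3$ on $\Sigma^0$. □

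For $\theta,\delta>0$ we now define

$$u^*=\delta\bar u_\theta,\qquad p^*_a=\phi'(|Du^*|_a)\,(\bar p_\theta)_a,\qquad f=u^*+\lambda^{-1}D^\top p^* .\tag{8}$$

By construction, $(u^*,p^*)$ is a non-degenerate critical pair. By (2),

$$f=\lambda^{-1}D^\top\bar p_\theta+\delta g_\theta+O(\delta^2),\qquad g_\theta=\bar u_\theta-\lambda^{-1}D^\top D\bar u_\theta .\tag{9}$$

In particular, $\|f\|_\infty\le1/4$ for small $\delta$.

# 6 Divergence analysis

Throughout this section, $f$ is given by (8). The phrase "for small $\theta$ and $\delta$" means for all sufficiently small $\theta>0$ and then all sufficiently small $\delta>0$, depending on $\theta$.

## 6.1 Uniqueness and instability

**Proposition 3.** *For small $\theta$ and $\delta$, the image $u^*$ is the only critical point of $F$.*

*Proof.* Let $(u,p)$ be a critical pair. By Lemma 1 and (9), $|Du|_a\le C_2\delta$ for all $a$, with $C_2$ independent of $\delta$.

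The map $G(y)=\omega(|y|)y/|y|$, with $G(0)=0$, is $1$-Lipschitz by (2). We can write $p_a=\xi_a-G((Du)_a)$, where $\xi_a$ is a subgradient of $|\cdot|$ at $(Du)_a$. Likewise $p^*_a=(\bar p_\theta)_a-G((Du^*)_a)$. Subtract the two equations (3) and pair with $d=u-u^*$. This gives

$$0\ge Q(d)+\langle\xi-\bar p_\theta,Dd\rangle\ge Q(d)+\sum_a\Gamma_a,\qquad\Gamma_a=|Du|_a-\langle\bar p_\theta,Du\rangle_a .$$

At an active site, the squared component of $Du$ orthogonal to $\bar p_\theta$ is at most $2|Du|_a\Gamma_a$. At a flat pixel, $|Du|_a^2\le L|Du|_a\Gamma_a$. Since $L\ge2$ and $\Pi_{\mathcal T_\theta}Du^*=0$, we obtain

$$0\ge Q(d)+\frac{\|\Pi_{\mathcal T_\theta}Dd\|^2}{LC_2\delta}.$$

The last term is a positive semidefinite form with kernel $V_\theta$, and $Q$ is positive definite on $V_\theta$. The sum is therefore positive definite for small $\delta$. Hence $d=0$. □

**Proposition 4.** *Fix admissible step sizes and $m\ge1$. For small $\theta$ and $\delta$, the map $\Phi_m$ is smooth near every non-degenerate critical pair, and its Jacobian there has spectral radius greater than one.*

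*Proof.* By Proposition 3, such a pair has the form $(u^*,p)$ with $p=p^*$ on $\mathcal A$. Near it, the projection in (4) is the identity at flat pixels. At active sites its argument lies strictly outside the disc. So $\Phi_m$ is smooth, and its Jacobian is the same for all these pairs.

At an active site with weight $w_a$, the derivative of the projection annihilates the radial component. It multiplies the tangential component by $w_a/(w_a+\sigma|Du^*|_a)$, which tends to $1$ as $\delta\to0$. Moreover, $\phi''(0)=-1$.

Let $P=\Pi_{\mathcal T_0}$. As $\delta\to0$ and then $\theta\to0$, the Jacobian thus tends to the linear map $J$ that applies $m$ steps

$$v^+=\frac{v-\tau D^\top y}{1+\tau\lambda},\qquad y^+=P\big(y+\sigma D(2v^+-v)\big)-(I-P)Dv_0\tag{10}$$

to $z_0=(v_0,y_0)$. It suffices to show that $J$ has an eigenvalue greater than one.

Write (10) as $z^+=Wz+Ez_0$. The map $W$ is step (4) with $f=0$ and $B=\mathcal T_0$. It is firmly non-expansive in the metric $M$, and its fixed space is $\{0\}\times\mathcal N_0$. The map $E$ vanishes on this space. We pass to the quotient by it, where $W$ has spectral radius less than one. With $Z=(I-W)^{-1}E$, we have

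$$I-J=(I-W^m)(I-Z),\qquad\det(I-W^m)>0 .$$

The vector $Zz_0$ is the equilibrium of (10), and it depends only on $v_0$. It is characterized by

$$v\in V_0,\qquad\lambda v+D^\top y=0,\qquad y+(I-P)Dv_0\in\mathcal T_0 .$$

Pairing the middle equation with the elements of $V_0$ gives $v=\lambda^{-1}\Pi_{V_0}D^\top Dv_0$. By Sylvester's determinant identity and Lemma 4,

$$\det(I-Z)=\det(I-\lambda^{-1}\Pi_{V_0}D^\top D)<0 .$$

So the monic characteristic polynomial of $J$ on the quotient is negative at $1$. It therefore has a root in $(1,\infty)$. □

## 6.2 Persistent oscillation

Instability alone does not prevent an orbit from returning and converging later. We therefore construct a region in which the oscillation continues forever.

**Proposition 5.** *For all admissible step sizes there is $m_0$ with the following property. Let $m\ge m_0$. For small $\theta$ and $\delta$, there is a non-empty open set of initial states from which, for every sequence $m_0\le m_k\le m$,*

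$$x(u^k)\ge\delta/2\ \text{ infinitely often}\qquad\text{and}\qquad x(u^k)\le-\delta/2\ \text{ infinitely often}.$$

*Proof.* Write $u=\delta v$ and $p=\bar p_\theta+\delta y$. Consider an outer iteration that starts at $(v_0,y_0)$ and has weights $w$. For an inner step put $\eta=y+\sigma D(2v^+-v)$. On bounded sets and for small $\delta$, the dual update is $y_a^+=\eta_a$ at flat pixels. At active sites it is

$$y_a^+=\eta_a-e_a(\bar p_\theta+\delta\eta)_a,\qquad e_a=\frac{(|\bar p_\theta+\delta\eta|_a-w_a)_+}{\delta\,|\bar p_\theta+\delta\eta|_a}.\tag{11}$$

As $\delta\to0$, the coefficient $e_a$ tends locally uniformly to $(\langle\bar p_\theta,\eta\rangle_a+|Dv_0|_a)_+$. By (9), the rescaled step therefore converges locally uniformly to step (4) with data $g_\theta$ and set

$$H_\theta(v_0)=\{y:\ \langle\bar p_\theta,y\rangle_a\le-|Dv_0|_a\text{ for }a\in\mathcal A\}.$$

We analyze the iteration first with a frozen multiplier, then for $\theta>0$ and $\delta=0$, and finally for $\delta>0$.

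*1. The frozen multiplier.* Let $v_0\in\Sigma$ and $|q|\le\bar q$. Consider (4) with data $g_0-qb/\lambda$ and set $H_0(v_0)$. Its fixed point equations are the optimality conditions of the projection onto the polyhedral cone $C$ that defines $A(v_0,q)$. So there is a fixed point $(\hat v,\hat y)$ with $\hat v=A(v_0,q)$. After a translation we may assume $\hat y\perp\mathcal N_0$.

The norm of $D^\top\hat y=\lambda(g_0-\hat v)-qb$ is bounded by a constant $C_3$. By Lemma 3(5), $\|\hat y\|\le C_1C_3$. Put $R_1=C_1(C_3+1)+1$, and start the iteration at $(v_0,y')$ with $y'\perp\mathcal N_0$ and $\|y'\|\le R_1$. All dual iterates stay orthogonal to $\mathcal N_0$, because the updates lie in $\operatorname{range}D+\mathcal T_0^\perp$.

Let $\tilde v_l=\frac1l\sum_{i=1}^l(2v_i-v_{i-1})$. By Lemma 2 and (5), as $l\to\infty$,

$$v_l\to\hat v,\qquad\tilde v_l\to\hat v,\qquad D^\top y_l\to D^\top\hat y,\qquad e_{a,l}\to\sigma|D\hat v|_a ,$$

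uniformly in $(v_0,y',q)$. By Lemmas 3(5) and 4, there are $m_0$ and $c_1>0$ such that for all $l\ge m_0$:

- $v_l$ lies in the interior of $\Sigma$, and $\|y_l\|<R_1$;
- $|x(v_l)-\operatorname{clip}(\rho x(v_0)-q)|<\kappa$ and $|x(\tilde v_l)-x(v_l)|<\kappa$;
- $e_{a,l}>c_1$ at all active sites of level $h+1$.

These conditions are strict and hold on a compact set of inputs. For $m_0\le l\le m$, they persist under sufficiently small perturbations of the iteration and of its inputs.

*2. The slow multiplier.* Let $\theta>0$ and $\delta=0$. At the start of each outer iteration, decompose the dual variable orthogonally as

$$y=y^\circ+\frac q\theta\,\zeta_\theta+y',\qquad y^\circ\in\mathcal N,\quad y'\perp\mathcal N\oplus\mathbb R\zeta_\theta .$$

The set $H_\theta(v_0)$ is invariant under translations by $\mathcal T_\theta$, and $D^\top(y^\circ+q\zeta_\theta/\theta)=qb$. Subtract $y^\circ+q\zeta_\theta/\theta$ from all inner dual iterates. What remains is iteration (4) with data $g_\theta-qb/\lambda$, started at $(v_0,y')$. For small $\theta$ this is a small perturbation of part 1.

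Suppose that $v^k\in\Sigma$, $\|y'^{\,k}\|\le R_1$ and $|q_k|\le\bar q$. Then the first two bounds hold again at $k+1$. With $x_k=x(v^k)$, we also have

$$|x_{k+1}-\operatorname{clip}(\rho x_k-q_k)|<\kappa .\tag{12}$$

The projection onto $H_\theta(v_0)$ does not change $\langle y,\zeta_\theta\rangle$. So each inner step increases this quantity by $\sigma\theta\langle b,2v^+-v\rangle$. Summing over the inner steps gives $q_{k+1}-q_k=\varepsilon_kx(\tilde v_{m_k})$, and hence

$$|q_{k+1}-q_k-\varepsilon_kx_{k+1}|<\kappa\varepsilon_k,\qquad\varepsilon_k=\frac{\theta^2\sigma\lambda\|\psi\|^2m_k}{\|\zeta_\theta\|^2}.\tag{13}$$

Fix $\theta$ so small that, in addition, $\varepsilon_k\le\Delta^2/400$ whenever $m_k\le m$.

*3. The original iteration.* Let $R_2$ be any constant. On the compact set

$$v\in\Sigma,\qquad\|y'\|\le R_1,\qquad|q|\le\bar q,\qquad\|y^\circ\|\le R_2,\tag{14}$$

the strict conclusions of parts 1 and 2 remain true for small $\delta$. It remains to choose $R_2$ so that the last bound is preserved.

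For $y^\sharp\in\mathcal N$, formula (11) gives the exact identity

$$\langle y^\sharp,y^+-y\rangle=-\delta\sum_{a\in\mathcal A}e_a\langle y^\sharp,\eta\rangle_a .\tag{15}$$

In particular, the component of $y^\circ$ along the fields of $\mathcal N$ that vanish on $\mathcal A$ never changes. If $\|y^\circ\|\le1$ initially, it follows that

$$\|y^\circ\|^2\le1+C_4\sum_{a\in\mathcal A}|y^\circ_a|^2\tag{16}$$

along the orbit, where $C_4$ depends only on $\mathcal N$.

For $\delta=0$, the quantities $e_{a,l}$ and $\eta_l-y^\circ$ do not depend on $y^\circ$. They are therefore bounded on (14) by a constant independent of $R_2$. The same is true for $\delta$ small enough, depending on $R_2$. Sum (15) over one outer iteration with $y^\sharp=y^\circ$, and use $2\langle y^\circ,\eta\rangle_a\ge|y_a^\circ|^2-|\eta-y^\circ|_a^2$. This gives

$$\|y^\circ_{\rm new}\|^2-\|y^\circ\|^2\le\delta\Big(C_5-c_1\sum_{a\in\mathcal A}|y_a^\circ|^2\Big)+O(\delta^2),$$

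with $C_5$ independent of $R_2$. Here we used $e_{a,l}\ge0$ for all $l$. We also used that $y^\circ$ vanishes at all active sites outside level $h+1$, and that $e_{a,m_k}>c_1$ at those of level $h+1$.

Choose $R_2\ge2$ so large that, by (16), the bracket is at most $-1$ whenever $\|y^\circ\|\ge R_2-1$. For small $\delta$, the norm of $y^\circ$ then decreases in this range. It changes by only $O(\delta)$ otherwise. So $\|y^\circ\|\le R_2$ is preserved.

Finally, take the initial states with $v$ in the interior of $\Sigma$ and

$$x(v)>\tfrac12,\qquad-1<q<0,\qquad\|y'\|<R_1,\qquad\|y^\circ\|<1 .$$

They form an open set, which is non-empty because $x(U+\psi)=1$. Along any orbit from this set, (12) and (13) hold as long as $|q_k|\le\bar q$. By Lemma 5 in the Appendix, this bound is never violated, and both $x_k\ge\frac12$ and $x_k\le-\frac12$ occur infinitely often. □

**Theorem 1.** *Let $0<\lambda<8$. There are a grid and a constant $c>0$, depending only on $\lambda$, with the following property. For all admissible step sizes there is $m_0$ such that, for every $m\ge1$, some image $f$ with $\|f\|_\infty\le\frac14$ satisfies:*

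1. *The energy (1) has exactly one critical point $u^*$. It is non-zero and has mean zero. Exact IRL1 converges to $u^*$ from every initialization, and so does Algorithm 1 if $m_k\to\infty$.*
2. *Non-degenerate critical pairs exist, and at each of them the Jacobian of $\Phi_m$ has spectral radius greater than one.*
3. *If $m\ge m_0$, there is a non-empty open set of initial states from which Algorithm 1 diverges for every sequence $m_0\le m_k\le m$. More precisely, $(u^k)$ has at least two accumulation points, and*
$$\limsup_{k\to\infty}\|u^k-u^*\|\ge c\,\|u^*\| .$$

*Proof.* Take the image (8) with $\theta$ and $\delta$ small enough for Propositions 3 and 4, and for Proposition 5 if $m\ge m_0$. The convergence claims follow from uniqueness, [13, Thm. 2] and Proposition 2. For the last inequality, note that $x(u^*)=0$, while $x(u^k)\ge\delta/2$ infinitely often. The norm of the functional $x$ and the ratio $\|u^*\|/\delta$ are bounded in terms of $\lambda$. □

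**Remark 1.** The numbers $m_k$ in the third statement may depend on the whole history. The statement thus covers the inner stopping rule (19) of [13], an energy test with a cap, provided the first test is made after at least $m_0$ steps.

**Remark 2.** The proof uses the primal step size only through (5) and $M\succ0$. Theorem 1 therefore remains true if $I/\tau$ is replaced by any fixed symmetric matrix that is strictly larger than $\sigma D^\top D$. Preconditioning the primal step does not remove the obstruction.

# 7 Conclusion

For the denoising energy (1), the convergence theorem of [13] extends to a fixed number of primal-dual iterations when $\lambda\ge8$ and the step sizes are suitable. Below this threshold, one grid suffices to defeat every choice of constant step sizes and iteration count. The failure is a linear instability for every count, and a persistent oscillation for all large counts. Local minima play no role in it, since the energy has only one critical point.

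The result is a worst-case statement and does not contradict the experiments in [13]. The image depends on the parameters of the algorithm, and the contrast of the minimizer is small. For fewer than $m_0$ inner iterations we prove instability only. We do not claim that the open set of divergent initial states contains the default state $(f,0)$. Accelerated step sizes, $\ell_1$ data terms and total generalized variation are not covered.

# 8 Appendix

## 8.1 A discrete relaxation oscillator

**Lemma 5.** *Let $\rho>1$, and let $\Delta,\kappa,\bar q$ be as in Section 5.3. Let $\inf_k\varepsilon_k>0$ and $\varepsilon_k\le\Delta^2/400$. Suppose that real sequences $(x_k)$ and $(q_k)$ satisfy (12) and (13) as long as $|q_k|\le\bar q$. If $\frac12\le x_0\le2$ and $-\bar q\le q_0\le0$, then $|q_k|\le\bar q$ for all $k$. Moreover, both $x_k\ge\frac12$ and $x_k\le-\frac12$ hold infinitely often.*

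*Proof.* While the recursion applies, $|x_k|\le2$ and each step changes $q$ by at most $\Delta^2/200$. Let $j$ be the first index with $x_j\le2\kappa$.

For $k+1<j$, step $k$ increases $q$ by at least $\kappa\varepsilon_k$. If $q_k\ge2\rho+1$, then $x_{k+1}\le-1+\kappa$. Hence $j$ is finite and $q_{j-1}\le2\rho+1+\Delta^2/200$. On the other hand, $x_k\ge\frac12$ and $q_k\le\Delta/4$ imply $x_{k+1}\ge\frac12$. Hence $q_{j-1}>\Delta/4$.

During the next $\lceil16/\Delta\rceil+1\le18/\Delta$ steps, $q$ changes by less than $\Delta/8$. It therefore stays in $[\Delta/8,\bar q]$. For such $q_k$ and for $x_k\le2\kappa$, inequality (12) gives

$$x_{k+1}\le\max\{-1+\kappa,\ x_k-\Delta/16\}.$$

At the index $j+\lceil16/\Delta\rceil$ we thus have $-2\le x\le-\frac12$ and $0\le q\le\bar q$. This is the initial condition with both signs reversed. The recursion is symmetric under this reversal, so the argument repeats indefinitely. □
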